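\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\PXperp}{\mathcal{P}_{X^\perp}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\overlap}{\mathsf{overlap}}

\title{A Short Proof of the Sharp Thresholds\\ for Shuffled Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In shuffled linear regression one observes an $n\times d$ standard Gaussian matrix $X$ and the response $y=\Pi_*X\beta_*+w$, where the permutation $\Pi_*$ and the vector $\beta_*$ are unknown and $w$ is Gaussian noise. Lufkin, Wu and Xu proved that for $d=o(n)$ maximum likelihood recovers $\Pi_*$ exactly when the signal-to-noise ratio ($\SNR$) is at least $n^{4+\epsilon}$, and almost exactly when it is at least $n^{2+\epsilon}$. We give an elementary, self-contained proof of their theorem in about two pages. It treats all permutations together and uses neither a net for $\beta_*$ nor the cycle structure of permutations. Both thresholds come from one estimate: the number of errors is at most $n^{2+o(1)}/\sqrt{\SNR}$. As a by-product, we find that for $d/n\to\rho\in(0,1)$ the two thresholds become $n^{\max\{4,\,2/(1-\rho)\}}$ and $n^{2/(1-\rho)}$.
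\end{abstract}

\section{Introduction}

The shuffled linear regression model is
\begin{equation}\label{eq:model}
y=\Pi_*X\beta_*+w,
\end{equation}
where $X\in\R^{n\times d}$ has iid $\calN(0,1)$ entries and $w\sim\calN(0,\sigma^2I_n)$ is independent of $X$. The $n\times n$ permutation matrix $\Pi_*$ and the nonzero vector $\beta_*\in\R^d$ are fixed and unknown, and the task is to estimate $\Pi_*$ from $(X,y)$. The strength of the signal and the accuracy of an estimate $\widehat\Pi$ are measured by
\[
\SNR\triangleq\frac{\|\beta_*\|^2}{\sigma^2},
\qquad
\overlap(\widehat\Pi,\Pi_*)\triangleq\frac1n\mathsf{Tr}(\widehat\Pi^\top\Pi_*),
\]
where $\|\cdot\|$ is the Euclidean norm. Recovery is \emph{exact} if $\widehat\Pi=\Pi_*$ and \emph{almost exact} if the overlap is $1-o(1)$, in each case with probability tending to one.

Pananjady, Wainwright and Courtade \cite{PWC18} located the $\SNR$ needed for exact recovery between $n^2$ and an unspecified power of $n$. Lufkin, Wu and Xu \cite{LWX24} then found the exponents for all $d=o(n)$: they are $4$ for exact recovery and $2$ for almost exact recovery.

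The purpose of this paper is to give a simpler proof of the theorem of \cite{LWX24}, for the same estimator and under the same hypotheses. The main idea is to condition on $y$. The union bound over all $n!$ permutations is then controlled, through the AM--GM inequality, by a single number: the sum of the reciprocal gaps between $|y_1|,\dots,|y_n|$.

\section{Maximum likelihood and sparse perturbations}

Let $S_n$ be the set of $n\times n$ permutation matrices. The estimator studied in \cite{PWC18,LWX24} is the maximum likelihood estimator (MLE)
\[
(\widehat\Pi,\widehat\beta)\in\argmin_{\Pi\in S_n,\ \beta\in\R^d}\|y-\Pi X\beta\|^2 .
\]
Write $\calP_E$ for the orthogonal projection onto a subspace $E$, and $A^\perp$ for the orthogonal complement of the column span of a matrix or vector $A$. Since $\|y-\Pi X\beta\|=\|\Pi^\top y-X\beta\|$, minimizing over $\beta$ gives
\begin{equation}\label{eq:mle}
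\widehat\Pi\in\argmin_{\Pi\in S_n}\|\PXperp\Pi^\top y\| .
\end{equation}
This is equivalent to the quadratic assignment problem in \cite[Eq.~(7)]{LWX24}. Ties may be broken arbitrarily.

In \eqref{eq:mle} the permutation acts on the response, and the projection is the same for every candidate. A candidate with $k$ errors changes the correctly ordered response $\Pi_*^\top y$ by a $k$-sparse vector whose entries are differences of entries of $y$.

\section{Main results}

Parts (a) and (b) below are \cite[Theorem 1]{LWX24}. We obtain them from a bound on the number of errors that holds at every noise level.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ be fixed and let $d=o(n)$. With probability $1-o(1)$, uniformly in $\Pi_*$, $\beta_*$ and $\sigma$,
\begin{equation}\label{eq:errors}
n\bigl(1-\overlap(\widehat\Pi,\Pi_*)\bigr)\le\frac{n^{2+\epsilon/4}}{\sqrt{\SNR}} .
\end{equation}
On this event the following hold.
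\begin{enumerate}
\item[(a)] Exact recovery: if $\SNR\ge n^{4+\epsilon}$, then $\widehat\Pi=\Pi_*$.
\item[(b)] Almost exact recovery: if $\SNR\ge n^{2+\epsilon}$, then $\overlap(\widehat\Pi,\Pi_*)\ge1-n^{-\epsilon/4}$.
\end{enumerate}
\end{theorem}

As explained in \cite[Sec.~3]{LWX24}, neither exponent can be lowered. Even for known $\beta_*$, \cite[Theorem 3]{WWXY22} shows that exact recovery of a uniformly random $\Pi_*$ requires $\SNR=\Omega(n^4)$, and almost exact recovery requires $\SNR\ge n^{2-o(1)}$.

The proof uses $d=o(n)$ in only one line. Changing that line and adding a converse by Fano's inequality gives the exponents in the linear regime, which \cite{LWX24} left open.

\begin{theorem}\label{thm:linear}
Let $\epsilon>0$ be fixed and let $d/n\to\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\SNR\ge n^{\max\{4,\,2/(1-\rho)\}+\epsilon}$, the MLE achieves exact recovery, uniformly in $\Pi_*$ and $\beta_*$.
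\item[(b)] If $\SNR\ge n^{2/(1-\rho)+\epsilon}$, the MLE achieves almost exact recovery, uniformly in $\Pi_*$ and $\beta_*$.
\item[(c)] No estimator achieves almost exact recovery uniformly over all $\Pi_*$ and $\beta_*$ with $\SNR\ge n^{2/(1-\rho)-\epsilon}$.
\end{enumerate}
\end{theorem}

By (c) and the $n^4$ lower bound above, the exponents in (a) and (b) are minimax optimal. They depend on $\rho$, as conjectured in \cite{LWX24}, except that the exponent for exact recovery stays at $4$ for all $\rho\le1/2$. Theorem~\ref{thm:linear} is proved in Appendix~\ref{app:linear} and is not needed for Theorem~\ref{thm:main}.

\section{Further related work}

When $\beta_*$ is known, \eqref{eq:model} is a geometric planted matching problem on the line. Slawski and Ben-David \cite[Sec.~2.4]{SBD19} showed that an $\SNR$ of order $n^4$, up to logarithmic factors, then suffices for exact recovery. Kunisky and Niles-Weed \cite[Theorem 1.1]{KNW22} showed that between the two thresholds the MLE makes about $n^2/\sqrt{\SNR}$ errors. Thus \eqref{eq:errors} matches the known-$\beta_*$ rate up to a factor $n^{o(1)}$.

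For unknown $\beta_*$, the noiseless problem is studied in \cite{UHV18,HSS17}. More recently, Gong, Wu and Xu \cite{GWX26} treated detection and the estimation of $\beta_*$, and Ota and Imaizumi \cite{OI26} developed inference for permutations with few non-fixed points. We know of no earlier proof of parts (a) and (b) of Theorem~\ref{thm:main} other than that of \cite{LWX24}.

Several of our ingredients are borrowed. Section~\ref{sec:upper} is the standard prediction bound for sparse least squares (see, e.g., \cite{RWY11}), and the view of mismatches as a sparse perturbation appears in \cite{SBD19}. The use of a random projection to remove the dimension $d$, and the Cauchy--Schwarz step in \eqref{eq:amgm}, come from \cite{PWC18} and are also used in \cite{LWX24}. Those papers apply them to $X\beta_*$, whereas we apply them to $y$ after adjoining the noise to the columns of $X$. The noise is adjoined in the same way in \cite[Proposition 2.1]{OI26}, to study identifiability. Lemma~\ref{lem:projection} is a weak form of \cite[Lemma 2.2]{DG03}. The new ingredient is Lemma~\ref{lem:count} and its use conditionally on $y$. All of these steps are proved below.

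\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Replacing $X$ by $\Pi_*X$, which has the same law, we may take $\Pi_*=I_n$. Rescaling $y$ changes neither $\widehat\Pi$ nor $\SNR$, so we may also take $\|\beta_*\|^2+\sigma^2=1$. Thus
\[
y=X\beta_*+\sigma g\sim\calN(0,I_n),\qquad \sigma\le\SNR^{-1/2},
\]
where $g\sim\calN(0,I_n)$ is independent of $X$. Let $\calD_k$ be the set of permutation matrices with exactly $k$ non-fixed points, let $\widehat k$ be the number of non-fixed points of $\widehat\Pi$, and put
\[
\Delta(\Pi)\triangleq\|\PXperp(\Pi^\top y-y)\| .
\]
Set $\delta=\epsilon/12$. In Sections~\ref{sec:upper} and~\ref{sec:lower} we show that, with probability $1-o(1)$,
\begin{align}
\Delta(\widehat\Pi)^2&\le32\,\sigma^2\,\widehat k\log n,\label{eq:upper}\\
\Delta(\Pi)&\ge\tfrac14\,n^{-2-2\delta}\,k^{3/2}\qquad\text{for all $k\ge2$ and all $\Pi\in\calD_k$.}\label{eq:lower}
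\end{align}
The bounds on the failure probabilities depend only on $n$, $d$ and $\delta$. Comparing the two inequalities at $\Pi=\widehat\Pi$ gives
\[
\widehat k\le23\,\sigma\,n^{2+2\delta}\sqrt{\log n},
\]
which implies \eqref{eq:errors} for large $n$. Part (b) is immediate, and part (a) follows because $\widehat k$ is an integer.

This argument differs from that of \cite{LWX24} in two respects. First, the proof there has two regimes. Permutations with many errors are handled by a net for $\beta$, with bounds on the extreme singular values of $X$. Those with few errors are handled by a separate argument built on two distributional identities from \cite{PWC18}. Here \eqref{eq:upper} and \eqref{eq:lower} cover all permutations at once.

Second, \cite{LWX24} averages over the data for each fixed permutation. This leads to an exact moment generating function for every cycle type, a case analysis to bound it uniformly in $\beta$, and an estimate from \cite{WWXY22} on the number of cycles of a random derangement. We sum over permutations with $y$ held fixed, so the dependence between gaps along a cycle never has to be computed. Averaging over $y$ comes last and involves only two coordinates.

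\subsection{Proof of the upper bound}\label{sec:upper}

For $J\subseteq[n]$, let $E_J$ be the image under $\PXperp$ of the vectors supported on $J$. This subspace depends only on $X$ and has dimension at most $|J|$. Given $X$, the variable $\|\calP_{E_J}g\|^2$ is therefore chi-squared with at most $|J|$ degrees of freedom, so $\E\exp(\|\calP_{E_J}g\|^2/4)\le2^{|J|/2}$. By Markov's inequality,
\begin{equation}\label{eq:noise}
\Prob\bigl[\exists J:\ \|\calP_{E_J}g\|^2>8|J|\log n\bigr]
\le\sum_{J\ne\emptyset}\Bigl(\frac{\sqrt2}{n^2}\Bigr)^{|J|}
=\Bigl(1+\frac{\sqrt2}{n^2}\Bigr)^n-1=o(1).
\end{equation}

Now let $J$ be the set of non-fixed points of $\widehat\Pi$, so that $v\triangleq\PXperp(\widehat\Pi^\top y-y)$ lies in $E_J$. Since $\PXperp y=\sigma\PXperp g$, comparing $\widehat\Pi$ with $I_n$ in \eqref{eq:mle} gives $\|v+\sigma\PXperp g\|^2\le\|\sigma\PXperp g\|^2$. Expanding the square,
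\[
\|v\|^2\le-2\sigma\langle g,v\rangle\le2\sigma\,\|\calP_{E_J}g\|\,\|v\| .
\]
Hence $\Delta(\widehat\Pi)=\|v\|\le2\sigma\|\calP_{E_J}g\|$, and \eqref{eq:upper} follows from \eqref{eq:noise}.

\subsection{Proof of the lower bound}\label{sec:lower}

Define the following functions of $y$, where the sum is over ordered pairs:
\[
u_\Pi\triangleq\calP_{y^\perp}\Pi^\top y,
\qquad
T\triangleq\sum_{i\ne j}\frac1{\bigl||y_i|-|y_j|\bigr|}.
\]
We use three lemmas, proved in Appendices~\ref{app:count}--\ref{app:projection}. The first is deterministic and does all the counting. Write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:count}
Suppose $|y_1|,\dots,|y_n|$ are distinct. Then $u_\Pi\ne0$ for $\Pi\ne I_n$, and for all $2\le k\le n$ and $m\ge1$,
\[
\sum_{\Pi\in\calD_k}\left(\frac{k^{3/2}}{4T\|u_\Pi\|}\right)^{m}\le n^{(k-m)_+}.
\]
\end{lemma}

\begin{lemma}\label{lem:gaps}
If $y\sim\calN(0,I_n)$ and $\delta>0$ is fixed, then $\Prob[T>n^{2+\delta}]=o(1)$.
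\end{lemma}

\begin{lemma}\label{lem:projection}
Let $W$ be a uniformly random $m$-dimensional subspace of $\R^N$, where $1\le m\le N$. For every fixed nonzero $u\in\R^N$ and every $t>0$,
\[
\Prob\bigl[\|\calP_Wu\|\le t\bigr]\le2^N\bigl(t/\|u\|\bigr)^m .
\]
\end{lemma}

To prove \eqref{eq:lower}, let $W\triangleq[X,g]^\perp$ and $m\triangleq n-d-1$. The matrix $[X,g]$ is standard Gaussian, and it maps the unit vector $(\beta_*,\sigma)\in\R^{d+1}$ to $y$. Let $O$ be an orthogonal matrix with this unit vector as its first column. Then $[X,g]O=[y,G]$, where $G$ is a standard Gaussian $n\times d$ matrix independent of $y$. Hence, given $y$, the space $W=[y,G]^\perp$ is a uniformly random $m$-dimensional subspace of $y^\perp$.

Since $W$ is contained in both $X^\perp$ and $y^\perp$,
\[
\Delta(\Pi)\ge\|\calP_W(\Pi^\top y-y)\|=\|\calP_Wu_\Pi\| .
\]
Condition on $y$, whose entries almost surely have distinct absolute values. This fixes $T$ and every $u_\Pi$. For any $\tau>0$, a union bound with Lemma~\ref{lem:projection} (applied in $y^\perp$) and then Lemma~\ref{lem:count} gives
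\begin{equation}\label{eq:union}
\Prob\left[\exists\,\Pi\in\calD_k:\ \Delta(\Pi)\le\frac{\tau k^{3/2}}{4T}\ \middle|\ y\right]
\le2^n\sum_{\Pi\in\calD_k}\left(\frac{\tau k^{3/2}}{4T\|u_\Pi\|}\right)^m
\le2^n\,\tau^m\,n^{(k-m)_+}.
\end{equation}
Take $\tau=n^{-\delta}$ and sum over $2\le k\le n$. Since $k-m\le d+1$, the total is at most $2^nn^{d+2-\delta m}$, which is $o(1)$ because $d=o(n)$. By Lemma~\ref{lem:gaps}, we also have $T\le n^{2+\delta}$ with probability $1-o(1)$. This proves \eqref{eq:lower} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusions and open problems}

Both thresholds of \cite{LWX24} follow from one comparison. A permutation with $k$ errors moves the projected response by at least $k^{3/2}n^{-2-o(1)}$, while the noise can account for a move of only $O(\sigma\sqrt{k\log n})$.

Three questions remain. The first is how far the factor $n^\epsilon$ in the thresholds can be reduced as a function of $d$; for known $\beta_*$, any diverging factor suffices \cite{KNW22}. The other two were raised in \cite{LWX24}: whether the thresholds can be reached in polynomial time when $d$ grows, and what they are for vector-valued responses.

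\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Put $z_i=|y_i|$. For $\Pi\in\calD_k$, let $\pi$ be the permutation with $(\Pi^\top y)_i=y_{\pi(i)}$. Using $|\langle\Pi^\top y,y\rangle|\le\|y\|^2$, then $|\langle\Pi^\top y,y\rangle|\le\sum_iz_iz_{\pi(i)}$, and then the AM--GM inequality, we get
\begin{equation}\label{eq:amgm}
\begin{split}
\|u_\Pi\|^2=\|y\|^2-\frac{\langle\Pi^\top y,y\rangle^2}{\|y\|^2}
&\ge\|y\|^2-|\langle\Pi^\top y,y\rangle|\\
&\ge\frac12\sum_{i}(z_i-z_{\pi(i)})^2
\ge\frac k2\prod_{i:\,\pi(i)\ne i}|z_i-z_{\pi(i)}|^{2/k}>0 .
\end{split}
\end{equation}
The permutation $\pi$ is determined by the set of $k$ ordered pairs $(i,\pi(i))$ with $\pi(i)\ne i$. Each set of $k$ ordered pairs appears $k!$ times in the expansion of $T^k$. Therefore
\[
\sum_{\Pi\in\calD_k}\|u_\Pi\|^{-k}
\le\Bigl(\frac2k\Bigr)^{k/2}\sum_{\Pi\in\calD_k}\ \prod_{i:\,\pi(i)\ne i}\frac1{|z_i-z_{\pi(i)}|}
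\le\Bigl(\frac2k\Bigr)^{k/2}\frac{T^k}{k!}
\le\Bigl(\frac{4T}{k^{3/2}}\Bigr)^k,
\]
where the last step uses $k!\ge(k/e)^k$ and $\sqrt2\,e<4$. So the numbers $p_\Pi\triangleq k^{3/2}/(4T\|u_\Pi\|)$ satisfy $\sum_{\calD_k}p_\Pi^k\le1$. If $m\ge k$, then $\sum_{\calD_k}p_\Pi^m\le1$ because each $p_\Pi\le1$. If $m<k$, H\"older's inequality and $|\calD_k|\le n^k$ give $\sum_{\calD_k}p_\Pi^m\le|\calD_k|^{1-m/k}\le n^{k-m}$.\qed

\subsection{Proof of Lemma~\ref{lem:gaps}}\label{app:gaps}

Fix $\theta$ with $2/(2+\delta)<\theta<1$. The density of $|y_1|$ is bounded, hence so is that of $|y_1|-|y_2|$, and $C_\theta\triangleq\E\bigl||y_1|-|y_2|\bigr|^{-\theta}$ is finite. Since $x\mapsto x^\theta$ is subadditive, $\E[T^\theta]\le C_\theta n^2$. By Markov's inequality, $\Prob[T>n^{2+\delta}]\le C_\theta\,n^{2-(2+\delta)\theta}=o(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:projection}}\label{app:projection}

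We may take $\|u\|=1$. By rotation invariance, $\|\calP_Wu\|^2$ has the law of $B\triangleq(\xi_1^2+\dots+\xi_m^2)/R$, where $\xi\sim\calN(0,I_N)$ and $R\triangleq\|\xi\|^2$. The variable $R$ has mean $N$ and is independent of $B$, which depends only on the direction of $\xi$. By Markov's inequality and then Jensen's inequality in $R$,
\[
\Prob[B\le t^2]\le e^{N/2}\,\E e^{-NB/(2t^2)}\le e^{N/2}\,\E e^{-RB/(2t^2)}
=e^{N/2}(1+t^{-2})^{-m/2}\le2^Nt^m ,
\]
where the equality holds because $RB\sim\chi^2(m)$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\emph{Parts (a) and (b).} Keep the notation of Section~\ref{sec:proof}. The proofs of \eqref{eq:upper} and \eqref{eq:union} require only $d\le n-2$. In \eqref{eq:union}, now take $\tau=n^{-\delta-(k-m)_+/m}$. The sum of the bounds over $k$ is at most $2^nn^{1-\delta m}=o(1)$. Combining this with Lemma~\ref{lem:gaps} and \eqref{eq:upper} as before, we find that with probability $1-o(1)$,
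\begin{equation}\label{eq:linear}
\widehat k\le n^{2+\epsilon/4+(\widehat k-m)_+/m}\big/\sqrt{\SNR}.
\end{equation}
We have $(\widehat k-m)_+/m\le n/m-1=1/(1-\rho)-1+o(1)$. Under the hypothesis of (b), it follows that $\widehat k\le n^{1-\epsilon/4+o(1)}=o(n)$, which proves (b). In particular $\widehat k\le m$ for large $n$. Under the stronger hypothesis of (a), a second use of \eqref{eq:linear} then gives $\widehat k\le n^{-\epsilon/4}<1$.

\medskip
\noindent\emph{Part (c).} Increasing $\epsilon$ enlarges the parameter class, so we may assume $\epsilon<1$. Rescale so that $\sigma=1$, and put $s=n^{2/(1-\rho)-\epsilon}\ge1$. Draw $\Pi_*$ uniformly and $\beta_*\sim\calN(0,\frac{2s}dI_d)$, independently of each other and of $(X,w)$. Then $\SNR\ge s$ with probability $1-o(1)$, so it suffices to rule out almost exact recovery under this prior.

Each $y_i$ has variance $1+2s$. Given $(X,\Pi_*)$, the vector $y$ is Gaussian with covariance $I_n+\frac{2s}d\Pi_*XX^\top\Pi_*^\top$. Writing $h$ for differential entropy, the Gaussian maximum entropy bound gives
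\[
I(\Pi_*;X,y)=h(y\mid X)-h(y\mid X,\Pi_*)
\le\frac n2\log(1+2s)-\frac12\,\E\log\det\Bigl(I_d+\frac{2s}dX^\top X\Bigr).
\]
By Gram--Schmidt, $\det(X^\top X)$ is a product of variables $Z_j\sim\chi^2(j)$ over $n-d<j\le n$, and $\E\log Z_j\ge-\log\E[1/Z_j]=\log(j-2)$. Dropping $I_d$, the expected log-determinant is thus at least $d\log\frac{2s(n-d-1)}d\ge d\log s-O(n)$. Hence
\[
I(\Pi_*;X,y)\le\frac{n-d}2\log s+O(n)=\Bigl(1-\frac{\epsilon(1-\rho)}2+o(1)\Bigr)n\log n .
\]

Fix $0<\eta<\epsilon(1-\rho)/2$. At most $n^{\eta n}$ permutations differ from a given one in at most $\eta n$ places. If some estimator made at most $\eta n$ errors with probability $1-o(1)$, Fano's inequality would give
\[
I(\Pi_*;X,y)\ge(1-o(1))\log\frac{n!}{n^{\eta n}}-\log2=(1-\eta-o(1))\,n\log n,
\]
contradicting the previous bound.\qed

\end{document}
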